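\documentclass[11pt]{article}

\usepackage{fullpage,times,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{The Exact Asymptotic Minimax Risk of Learning\\Linear Predictors with the Squared Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to a factor $1+o(1)$, the best excess risk that an algorithm
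returning a linear predictor can guarantee in bounded, distribution-free
regression. The result holds at every relative growth rate of the dimension
and the effective sample size. It replaces the lower bound of Shamir (2015) by
one which is tight in both its order and its leading constant. There are three
regimes, and in two of them the constant involves the golden ratio.
\end{abstract}

\section{Introduction}

A basic task in regression is to predict almost as well as the best linear
function of bounded norm, without knowing how the data were generated. We
study the agnostic formulation of this task. An algorithm receives $m$ i.i.d.\
examples $(\bx_i,y_i)\in\reals^d\times\reals$ from a distribution which is
only known to satisfy $\norm{\bx}\leq 1$ (in the Euclidean norm) and
$|y|\leq Y$. It returns a vector $\hat{\bw}\in\reals^d$, which is compared
with the ball $\Wcal=\{\bw:\norm{\bw}\leq B\}$ under the risk
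\[
R(\bw)=\E[(\inner{\bw,\bx}-y)^2].
\]
Let $\bw^*$ minimize $R$ over $\Wcal$. The minimax excess risk is
\[
V=V(m,d,B,Y)=\inf_{\hat{\bw}}~\sup~\E[R(\hat{\bw})-R(\bw^*)],
\]
with the infimum over all (possibly randomized) algorithms and the supremum
over all such distributions. \citet{shamir2015} proved that for $B\geq 2Y$ and
a universal constant $c>0$,
\begin{equation}\label{eq:shamir}
V\geq c\,\min\left\{Y^2,\frac{B^2+dY^2}{m},\frac{BY}{\sqrt{m}}\right\}.
\end{equation}

Our aim is to find $V$ itself, including its leading constant. The work we
know of does not do this, for one of the following reasons:
\begin{itemize}
\item \emph{Upper Bounds up to Constants:} Mirror descent and the zero
predictor give $V=\Ocal(\min\{Y^2,BY/\sqrt{m}\})$ \citep{srebro2010}. Analyses
of least squares by stability or localization give $V=\Ocal(d(B+Y)^2/m)$
\citep{koren2015,liang2015}. The latter bound can exceed the middle term of
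\eqref{eq:shamir} by a factor of order $d$, a gap pointed out by
\citet{vz2023}.
\item \emph{Lower Bounds for One Algorithm:} The closest later work is
\citet{vz2023}. It shows that least squares over $\Wcal$ can have excess risk
of order $d^{3/2}/m$ when $Y=1$ and $B$ is of order $\sqrt{d}$. So this
algorithm does not match \eqref{eq:shamir}, but the argument leaves open
whether another linear predictor does.
\item \emph{Non-Linear Predictors:} If the output may be an arbitrary
function, then excess risk $\Ocal(dY^2/m)$ is attainable for every $B$
\citep{forster2002,mvz2022}. Such guarantees do not bound $V$.
\item \emph{Exact Results in Well-Specified Models:} Sharp minimax constants
go back to \citet{pinsker1980}. For linear regression with a correct model,
see \citet{dicker2016} and \citet{mourtada2022}. We follow Pinsker's plan of
matching a linear shrinkage rule with a nearly Gaussian prior. Our problem has
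two additional features: the unconstrained risk minimizer may lie outside
$\Wcal$, and misspecification can make the residuals much larger than $Y$.
\end{itemize}

\section{Main Result}

The answer is the value of an optimization problem over scalar quantities. For
$\lambda>0$ and $s\in(0,\infty]$, let
\[
t_\lambda(s)=\sqrt{\frac{\lambda}{s+\lambda}},\qquad
h_\lambda(s)=\frac{(1-t_\lambda(s))^2}{s},
\]
both being $0$ at $s=\infty$. A \emph{profile} consists of a number
$a\in[0,B]$ and a random triple $(u,y,s)\in[-1,1]\times[-Y,Y]\times(0,\infty]$
such that, with $\xi=y-au$,
\[
\E[\xi u]=0\qquad\text{and}\qquad \E\left[\frac{1-u^2}{s}\right]\leq d.
\]
Define
\begin{equation}\label{eq:vstar}
V^*=\sup_{\text{profiles}}~\inf_{\lambda>0}J(\lambda),\qquad
J(\lambda)=\lambda(B^2-a^2)+\frac{1}{m}\E\left[(1-u^2)\,\xi^2\,h_\lambda(s)\right].
\end{equation}
Informally, $a$ is the norm of the part of the predictor which is easy to
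learn, $u$ is the component of $\bx$ along it, and $\xi$ is the residual it
leaves. The rest of $\bx$ lies in a direction with second moment $s$, and
there are at most $d$ such directions. The proof shows that triples with at
most five values suffice, so the number of variables in \eqref{eq:vstar} does
not grow with $m$ or $d$.

Let $\varphi=(1+\sqrt{5})/2$. We write $f\sim g$ for $f/g\to1$, and $f\ll g$
for $f/g\to0$.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$ there is a constant $C$, depending only on $\epsilon$,
such that whenever $B\geq Y>0$, $d\geq C$ and $m\geq CB^2/Y^2$,
\[
(1-\epsilon)V^*\leq V\leq(1+\epsilon)V^*.
\]
Moreover, along any sequence of parameters with $B\geq Y$, $d\to\infty$ and
$mY^2/B^2\to\infty$,
\[
V\sim\begin{cases}
\dfrac{d(B+Y)^2}{m}&\text{if}~~ d\ll \dfrac{Y}{B}\sqrt{m},\\[3mm]
\varphi^{-5/2}\,\dfrac{BY}{\sqrt{m}}&\text{if}~~ \dfrac{Y}{B}\sqrt{m}\ll d\ll\dfrac{B}{Y}\sqrt{m},\\[3mm]
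2\varphi^{-5/2}\,\dfrac{BY}{\sqrt{m}}&\text{if}~~ d\geq\varphi^{3/2}\,\dfrac{B}{Y}\sqrt{m}.
\end{cases}
\]
\end{theorem}

The first statement also covers the transitions between the three regimes. The
regimes themselves can be described as follows:
\begin{itemize}
\item In low dimension, least squares over $\Wcal$ attains $V$ with the exact
constant. Although it does not match \eqref{eq:shamir}, no algorithm returning
a linear predictor has an asymptotically better guarantee.
\item In the middle regime the constant is $\varphi^{-5/2}\approx0.3003$.
Residuals of size $\Ocal(Y)$ contribute a negligible amount here, and the risk
comes from rare examples with large residuals.
\item In high dimension the constant doubles, to about $0.6006$. In this
regime and the previous one, our algorithm averages approximate ridge
predictors, with the inverse regularization parameter following a truncated
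arcsine law.
\end{itemize}

We note two consequences. First, the change between the last two regimes
multiplies the leading term of the sample complexity by four, and cannot be
seen in bounds which hold up to constants. Second, the term $B^2+dY^2$ in
\eqref{eq:shamir} can be raised to $dB^2$ for all $m$, $d$ and $B\geq2Y$. For
large $d$ and $mY^2/B^2$ this follows from \thmref{thm:main} and
\lemref{lem:value} below. If either one is bounded, then
$\min\{Y^2,dB^2/m,BY/\sqrt{m}\}$ is of order $\min\{Y^2,B^2/m\}$, and
\eqref{eq:shamir} already suffices.

By \eqref{eq:shamir}, when $B\geq 2Y$ the condition $mY^2/B^2\to\infty$ is
necessary for $V=o(Y^2)$. We do not determine the constant for fixed $d$. As
in the statement of \eqref{eq:shamir}, an algorithm may return any linear
predictor. Our lower bound therefore applies to algorithms confined to
$\Wcal$, but outside the first regime the output of our matching algorithm
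need not lie in $\Wcal$.

\section{Proof of \thmref{thm:main}}

The proof has one lower bound and two upper bounds, which we combine at the
end. Throughout, $B\geq Y$ and
\[
U=\frac{BY}{\sqrt{m}},\qquad M=\frac{Y\sqrt{m}}{B},\qquad \lambda_0=\frac{M}{m},
\qquad\text{so that}\qquad \lambda_0B^2=\frac{Y^2}{m\lambda_0}=\frac{MB^2}{m}=U.
\]
For a positive semidefinite matrix $H$, we write $\norm{\bv}_H^2=\bv^\top H\bv$.

We first record some facts about $J$. Given a profile, let
$\omega=(1-u^2)\xi^2$. Since $\E[\xi u]=0$, we have
$\E[\omega]\leq\E[\xi^2]\leq\E[y^2]\leq Y^2$. With $t=t_\lambda(s)$, direct
calculation gives
\begin{equation}\label{eq:h}
\frac1s=\frac{t^2}{\lambda(1-t^2)},\qquad
h_\lambda(s)=\frac{t^2(1-t)}{\lambda(1+t)},\qquad
\frac{\partial}{\partial\lambda}h_\lambda(s)=-\frac{t^3(1-t)}{\lambda^2}.
\end{equation}
Since $t$ is concave in $\lambda$, both $h_\lambda(s)$ and $J(\lambda)$ are
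convex in $\lambda$. The function $t^2(1-t)/(1+t)$ is largest when $1-t^2=t$,
that is, at $t=1/\varphi$. Hence
\begin{equation}\label{eq:hmax}
h_\lambda(s)\leq\min\left\{\frac1s,\frac{\varphi^{-5}}{\lambda}\right\},\qquad
h_\lambda(\varphi\lambda)=\frac{\varphi^{-5}}{\lambda}.
\end{equation}

\begin{lemma}\label{lem:value}
We always have
\[
\frac{1}{160}\min\left\{\frac{dB^2}{m},U\right\}\leq V^*\leq
\min\left\{\frac{d(B+Y)^2}{m},\,2\varphi^{-5/2}U\right\}.
\]
Moreover, the three asymptotic formulas of \thmref{thm:main} hold for $V^*$.
\end{lemma}

\begin{proof}
The upper bounds follow from the two bounds in \eqref{eq:hmax}, by minimizing
over $\lambda$.

For the lower bounds, suppose that $s$ has only one finite value. Let
$\sigma^2=\E[\omega\mathbf{1}_{s<\infty}]>0$ and $b^2=B^2-a^2>0$, and choose
that value to be $\varphi\lambda_1$, where
$\lambda_1=\varphi^{-5/2}\sigma/(b\sqrt{m})$. Then
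$J(\lambda)\leq\lambda b^2+\varphi^{-5}\sigma^2/(m\lambda)$, with equality at
$\lambda_1$, which minimizes the right-hand side. Thus $J'(\lambda_1)=0$, and
by convexity
\begin{equation}\label{eq:single}
\inf_\lambda J(\lambda)=2\varphi^{-5/2}\,\frac{b\sigma}{\sqrt{m}}.
\end{equation}
Take $a=0$, $u=0$, $y=Y$ and $s=\varphi\lambda_1$. This is a profile when
$d\geq1/s=\varphi^{3/2}B\sqrt{m}/Y$, which settles the third regime.

For the other regimes we use the following pair, defined for $a\geq Y/2$ and
$0<f<a$:
\begin{equation}\label{eq:pair}
(u,y)=\begin{cases}(f/a,\,-Y)&\text{w.p.}~~p=Y^2/(Y+2f)^2,\\
(Y/(2a),\,Y)&\text{w.p.}~~1-p.\end{cases}
\end{equation}
It satisfies $a\E[\xi u]=-pf(Y+f)+(1-p)Y^2/4=0$. We set $s=\infty$ on the
second atom.

Let $a=\epsilon B$ and $f=\epsilon a$. Then
$\sigma^2=(1-\epsilon^2)p(Y+f)^2\geq(1-\epsilon^2)Y^2/4$, so \eqref{eq:single}
gives a value of at least $(1-\epsilon^2)\varphi^{-5/2}U$. Also
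\[
\E\left[\frac{1-u^2}{s}\right]\leq\frac{p}{\varphi\lambda_1}
\leq\frac{Y^2}{4\epsilon^4B^2}\cdot\frac{2\varphi^{3/2}B\sqrt{m}}{Y}\leq\frac{2M}{\epsilon^4}.
\]
In the second regime $B/Y\to\infty$ and $d/M\to\infty$, so this is eventually
a profile for every fixed $\epsilon\in(0,1)$. For the matching upper bound,
every profile has $\E[(2\xi-y)^2]=\E[(\xi-au)^2]=\E[y^2]\leq Y^2$, and
\[
4\xi^2\leq(1+\epsilon)(2\xi-y)^2+(1+1/\epsilon)Y^2.
\]
Use $h_\lambda\leq\varphi^{-5}/\lambda$ on the first term and
$h_\lambda\leq1/s$ on the second. This gives
$V^*\leq\sqrt{1+\epsilon}\,\varphi^{-5/2}U+(1+1/\epsilon)dY^2/(4m)$, and
$dY^2/m=o(U)$ in this regime.

For the general lower bound, take $\epsilon=1/2$ in the same construction. Its
value is at least $U/5$, and $\E[(1-u^2)/s]\leq32M$. Independently keep $s$
with probability $\min\{1,d/(32M)\}$, and otherwise reset it to $\infty$. The
result is a profile, and its value is at least this probability times $U/5$.

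In the first regime, take $a=(1-\epsilon)B$ and $f=(1-\epsilon)a$ with
$\epsilon\leq1/2$, and let $s=p(1-u^2)/d$ on the first atom. With
$D=d(Y+f)^2/m$,
\[
J(\lambda)\geq\lambda b^2+D\left(1-2\sqrt{\lambda/s}\right)\geq D\left(1-\frac{D}{sb^2}\right).
\]
For fixed $\epsilon$ we have $D/(sb^2)=\Ocal(d^2/M^2)\to0$. Letting
$\epsilon\to0$ completes the proof.
\end{proof}

We now turn to the lower bound. One coordinate forces the predictor to have a
large weight, as in the one-dimensional construction of \citet{shamir2015}.
This creates large residuals on rare directions, which is the mechanism that
\citet{vz2023} used against least squares. To defeat every algorithm, we hide
an independent bias in each of these directions. The biases have a beta prior,
as in the online lower bound of \citet{vovk2001}.

\begin{theorem}\label{thm:lower}
Let $a\in[0,B]$, and let $(u,y)\in[-1,1]\times[-Y,Y]$ be a random pair with
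$\E[\xi u]=0$, where $\xi=y-au$. Suppose that its law is the sum of a
non-negative measure and $k\leq d-1$ point masses, called cells, of weights
$q_j>0$ at (not necessarily distinct) points $(u_j,y_j)$ with $|u_j|<1$. Let
$\lambda\geq2/m$, $\xi_j=y_j-au_j$ and $t_j=t_\lambda(q_j(1-u_j^2))$. If
$t_j\geq\epsilon>0$ for all $j$, and
\begin{equation}\label{eq:budget}
\frac1m\sum_{j=1}^k\xi_j^2\,t_j(1-t_j)(1-t_j^2)\leq\lambda(B^2-a^2),
\end{equation}
then
\[
V\geq\left(1-\frac{8}{m\lambda}\right)G-\frac{3(B+Y)}{\epsilon^2}\sqrt{\frac{G}{m}},
\qquad\text{where}\quad G=\sum_{j=1}^kG_j,\quad G_j=\frac{\xi_j^2(1-t_j)(1-t_j^3)}{m}.
\]
\end{theorem}

\begin{proof}
Let $\kappa_j=mq_jt_j/(1-t_j)$. By \eqref{eq:h},
$\kappa_j\geq m\lambda(1+t_j)/t_j$, so $\kappa_j\geq4$ and
$\kappa_jt_j\geq m\lambda$. Draw independent $\theta_j\in(-1,1)$ with
densities proportional to $(1-\theta^2)^{\kappa_j/2-1}$. Then $\theta_j^2$ has
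the $\mathrm{Beta}(1/2,\kappa_j/2)$ law, and
\[
\E[\theta_j^2]=\frac{1}{\kappa_j+1},\qquad
\E\left[\frac{\theta_j^2}{1-\theta_j^2}\right]=\frac{1}{\kappa_j-2},\qquad
\E[\theta_j^4]\leq3\left(\E[\theta_j^2]\right)^2.
\]
Let $\be_0,\ldots,\be_k$ be standard basis vectors. Given the $\theta_j$,
examples are generated as follows:
\begin{itemize}
\item With probability $q_j$, we set $y=y_j$ and
$\bx=u_j\be_0\pm\sqrt{1-u_j^2}\,\be_j$, where the sign has mean $\theta_j$.
\item Otherwise, $(u,y)$ is drawn from the remaining measure, and $\bx=u\be_0$.
\end{itemize}
It suffices to bound the excess risk averaged over the prior. Write
$\beta=w_0-a$ and $z_j=\sqrt{1-u_j^2}\,w_j$. Using $\E[\xi u]=0$,
\begin{equation}\label{eq:risk}
R(\bw)=\E[\xi^2]+\beta^2\E[u^2]+\sum_jq_j\left(z_j^2-2\theta_jz_j(\xi_j-\beta u_j)\right).
\end{equation}

\emph{The risk of the algorithm.} Suppose that cell $j$ is sampled $n_j$
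times, and that its signs sum to $S_j$. The posterior mean of $\theta_j$ is
$\hat{\theta}_j=S_j/(n_j+\kappa_j)$. Take the posterior expectation of
\eqref{eq:risk}, use $\E[u^2]\geq\sum_jq_ju_j^2$, and minimize over the $z_j$.
The posterior risk of any $\bw\in\reals^d$ is then at least
\[
\E[\xi^2]+\sum_jq_j\left(\beta^2u_j^2-\hat{\theta}_j^2(\xi_j-\beta u_j)^2\right)
\geq\E[\xi^2]-\sum_jq_j\xi_j^2\,\frac{\hat{\theta}_j^2}{1-\hat{\theta}_j^2},
\]
where each summand was minimized over $\beta u_j$. By Jensen's inequality,
$1/(1-\hat{\theta}_j^2)$ is at most the posterior mean of $1/(1-\theta_j^2)$.
Also, $n_j$ is independent of $\theta_j$, and
$\E[S_j^2\mid\theta_j,n_j]=n_j^2\theta_j^2+n_j(1-\theta_j^2)$. Therefore
\[
\E\left[\frac{\hat{\theta}_j^2}{1-\hat{\theta}_j^2}\,\Big|\,n_j\right]
\leq\E\left[\frac{\hat{\theta}_j^2}{1-\theta_j^2}\,\Big|\,n_j\right]
=\frac{n_j^2/(\kappa_j-2)+n_j}{(n_j+\kappa_j)^2}
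\leq\frac{1}{\kappa_j-2}\cdot\frac{n_j}{n_j+\kappa_j}.
\]
The last fraction is concave in $n_j$, and equals $1-t_j$ at $\E[n_j]=mq_j$.
So every algorithm satisfies
\begin{equation}\label{eq:alg}
\E[R(\hat{\bw})]\geq\E[\xi^2]-\sum_jq_j\xi_j^2\,\frac{1-t_j}{\kappa_j-2}.
\end{equation}

\emph{The risk of $\bw^*$.} Let $b=\sqrt{B^2-a^2}$, and let $\bv$ have
coordinates $v_j=(1-t_j^2)\xi_j\theta_j/\sqrt{1-u_j^2}$ for $1\leq j\leq k$,
and zero elsewhere. By \eqref{eq:h},
\[
\lambda v_j^2=q_j\xi_j^2\theta_j^2\,t_j^2(1-t_j^2),\qquad\text{and so}\qquad
\E[\lambda v_j^2]\leq\frac{\xi_j^2t_j(1-t_j)(1-t_j^2)}{m}\leq G_j\leq\frac{(B+Y)^2}{m}.
\]
Hence $\E\norm{\bv}^2\leq b^2$ by \eqref{eq:budget}, and
$\mathrm{Var}(\lambda\norm{\bv}^2)\leq2\sum_jG_j^2\leq2(B+Y)^2G/m$. For
$c\in[0,1]$, \eqref{eq:risk} gives
\[
R(a\be_0+c\bv)=\E[\xi^2]-\sum_jq_j\xi_j^2\theta_j^2\left(2c(1-t_j^2)-c^2(1-t_j^2)^2\right).
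\]
The derivative of the sum with respect to $c$ is at most
$\sum_j2\lambda v_j^2/t_j^2\leq2\lambda\norm{\bv}^2/\epsilon^2$. Take the
largest $c\in[0,1]$ with $c\norm{\bv}\leq b$. Then $a\be_0+c\bv\in\Wcal$ and
$(1-c)\norm{\bv}^2\leq(\norm{\bv}^2-b^2)_+$. Comparing with $c=1$, and using
the bounds on the mean and variance, we get
\begin{equation}\label{eq:comp}
\E[R(\bw^*)]\leq\E[\xi^2]-\sum_jq_j\xi_j^2\,\frac{1-t_j^4}{\kappa_j+1}
+\frac{3(B+Y)}{\epsilon^2}\sqrt{\frac{G}{m}}.
\end{equation}

Finally, for $\kappa\geq4$ we have $1/(\kappa+1)\geq(1-1/\kappa)/\kappa$ and
$1/(\kappa-2)\leq(1+4/\kappa)/\kappa$. Thus
\[
\frac{1-t^4}{\kappa+1}-\frac{1-t}{\kappa-2}
\geq\frac1\kappa\left(t(1-t^3)-\frac{8(1-t)}{\kappa}\right)
\geq\frac{t(1-t^3)}{\kappa}\left(1-\frac{8}{\kappa t}\right).
\]
Subtract \eqref{eq:comp} from \eqref{eq:alg}, and use
$q_jt_j/\kappa_j=(1-t_j)/m$ and $\kappa_jt_j\geq m\lambda$.
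\end{proof}

For the upper bounds, fix a data distribution, and let
$\Sigma=\E[\bx\bx^\top]$ and $\mu=\E[y\bx]$. Our first bound uses the familiar
split of the error of least squares into a multiplier term and a quadratic
term (see \citealp{liang2015,vz2023}), keeping track of the leading constant.

\begin{theorem}\label{thm:erm}
For every $\gamma\in(0,1)$, any minimizer $\hat{\bw}$ of the empirical risk
over $\Wcal$ satisfies
\[
\E[R(\hat{\bw})-R(\bw^*)]\leq\frac{d(B+Y)^2}{(1-\gamma)m}+\frac{8B^2\log(d+1)}{\gamma m}.
\]
\end{theorem}

\begin{proof}
Let $\Delta=\hat{\bw}-\bw^*$, $\xi=y-\inner{\bw^*,\bx}$,
$\hat{\Sigma}=\frac1m\sum_i\bx_i\bx_i^\top$ and
$\bg=\frac1m\sum_i\xi_i\bx_i-\E[\xi\bx]$. The excess risk equals
$\norm{\Delta}_\Sigma^2-2\inner{\E[\xi\bx],\Delta}$. First-order optimality of
$\hat{\bw}$ gives
$\norm{\Delta}_{\hat{\Sigma}}^2\leq\inner{\bg+\E[\xi\bx],\Delta}$. So with
$Z=(1-\gamma/2)\Sigma-\hat{\Sigma}$, the excess risk is at most
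\[
2\inner{\bg,\Delta}-(1-\gamma)\norm{\Delta}_\Sigma^2+2\Delta^\top Z\Delta
\leq\frac{\bg^\top\Sigma^{+}\bg}{1-\gamma}+8B^2\,(\lambda_{\max}(Z))_+.
\]
Here $\Sigma^+$ is the pseudo-inverse, and $\bg$ is almost surely in the range
of $\Sigma$. Since $|\xi|\leq B+Y$, we have
$\E[\bg^\top\Sigma^+\bg]\leq d(B+Y)^2/m$.

For the second term, we use the fact that
$\E\,\mathrm{tr}\exp(\sum_iX_i)\leq\mathrm{tr}\exp(\sum_i\log\E e^{X_i})$ for
independent bounded symmetric random matrices \citep[Lemma 3.4]{tropp2012}. As
$\norm{\bx}\leq1$,
\[
\log\E e^{-\gamma\bx\bx^\top}\preceq-(1-e^{-\gamma})\Sigma\preceq-\gamma(1-\gamma/2)\Sigma.
\]
Hence $\E\,\mathrm{tr}\,e^{\gamma mZ}\leq d$, and Jensen's inequality gives
$\E(\lambda_{\max}(Z))_+\leq\log(d+1)/(\gamma m)$.
\end{proof}

Our second bound is built from estimates of the ridge predictors
$\bw_r=(\Sigma+rI)^{-1}\mu$. Note that
$R(\bw_r)+r\norm{\bw_r}^2\leq R(\mathbf{0})\leq Y^2$. We estimate $\bw_r$ by
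averaged stochastic gradient descent, because the expansion of
\citet{polyak1992} then has a remainder which does not depend on $d$.

\begin{lemma}\label{lem:sgd}
Let $64/n\leq r\leq1$ and $\eta=(nr)^{-1/3}$. Set $\bv_1=\mathbf{0}$,
\[
\bv_{i+1}=\bv_i+\eta\left((y_i-\inner{\bv_i,\bx_i})\bx_i-r\bv_i\right),
\qquad\bar{\bv}_r=\frac1n\sum_{i=1}^n\bv_i.
\]
Let $\bar{\bg}_r$ be the average of $(y_i-\inner{\bw_r,\bx_i})\bx_i$ over
$i\leq n$, minus its expectation. Then
\[
\bar{\bv}_r=\bw_r+(\Sigma+rI)^{-1}(\bar{\bg}_r+\rho_r),\qquad\text{where}\quad
\E\norm{\rho_r}^2\leq14\eta Y^2/n.
\]
\end{lemma}

\begin{proof}
Let $\Delta_i=\bv_i-\bw_r$, $H_i=\bx_i\bx_i^\top+rI$, $H=\Sigma+rI$ and
$\bg_i=(y_i-\inner{\bw_r,\bx_i})\bx_i-r\bw_r$. Then $\E[\bg_i]=\mathbf{0}$,
$\E\norm{\bg_i}^2\leq Y^2$, and
$\Delta_{i+1}=\Delta_i-\eta H_i\Delta_i+\eta\bg_i$. Since $H_i^2\preceq2H_i$
and $\eta\leq1/4$,
\[
\E\norm{\Delta_{i+1}}^2\leq\E\norm{\Delta_i}^2-\eta\,\E\norm{\Delta_i}_H^2+2\eta^2Y^2.
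\]
By induction, $\E\norm{\Delta_i}^2\leq Y^2/r$ for all $i$. By summation,
$\frac1n\sum_{i\leq n}\E\norm{\Delta_i}_H^2\leq Y^2/(\eta nr)+2\eta Y^2\leq3\eta Y^2$.
Summing the recursion for $\Delta_i$ gives the claimed identity, with
\[
\rho_r=\frac{\Delta_1-\Delta_{n+1}}{\eta n}+\frac1n\sum_{i=1}^n(\Sigma-\bx_i\bx_i^\top)\Delta_i.
\]
The first term has second moment at most $4Y^2/(r\eta^2n^2)=4\eta Y^2/n$. The
second is a sum of martingale differences, so its second moment is at most
$n^{-2}\sum_i\E\norm{\Delta_i}_\Sigma^2\leq3\eta Y^2/n$.
\end{proof}

Ridge regression is related to the function $t_\lambda$ by an elementary
integral. If $\alpha$ is uniform on $(0,\pi/2)$ and $r=\lambda/\sin^2\alpha$,
then
\begin{equation}\label{eq:arcsine}
\E_\alpha\left[\frac{r}{s+r}\right]
=\frac2\pi\int_0^{\pi/2}\frac{\lambda\,d\alpha}{\lambda+s\sin^2\alpha}=t_\lambda(s).
\end{equation}

\begin{theorem}\label{thm:upper}
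Along any sequence of parameters with $B\geq Y$ and $M\to\infty$, we have
$V\leq V^*+o(U)$.
\end{theorem}

\begin{proof}
Fix $\epsilon\in(0,1/2)$. Let $n=\lfloor(1-\epsilon)m\rfloor$,
$\delta=M^{-1/10}$ and
$\Lambda=\{i\epsilon\lambda_0:i=1,\ldots,\lceil\epsilon^{-2}\rceil\}$. The
algorithm has two steps:
\begin{itemize}
\item On the first $n$ examples, compute
$\hat{\bv}_\lambda=\E_\alpha[\bar{\bv}_r]$ for each $\lambda\in\Lambda$, where
now $r=\min\{\lambda/\sin^2\alpha,\lambda/\delta\}$.
\item On the other $m-n$ examples, run ridge regression within the linear span
of the $\hat{\bv}_\lambda$, and return the result $\hat{\bw}$.
\end{itemize}
Constants in $\Ocal(\cdot)$ below depend only on $\epsilon$. In particular,
they do not depend on the distribution.

For the second step, we use the following bound. Given $N$ examples in $k$
dimensions, ridge regression with a suitable universal multiple of
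$\norm{\bw}^2$ added to the sum of the losses has expected risk at most
$R(\bw)+C_0k(Y+\norm{\bw})^2/N$ for every $\bw$, where $C_0$ is universal.
This is Theorem 2.2 of \citet{vz2023} with radius $\norm{\bw}$, after bounding
the residual there by $Y+\norm{\bw}$ and the expected leverage by $k$. Applied
to the instances projected onto the span, it gives
\begin{equation}\label{eq:second}
\E[R(\hat{\bw})]\leq\E[R(\hat{\bv}_\lambda)]
+\Ocal\left(\frac{Y^2+\E\norm{\hat{\bv}_\lambda}^2}{m}\right)
\qquad\text{for every }\lambda\in\Lambda.
\end{equation}

\emph{The profile of the distribution.} We work in an eigenbasis of $\Sigma$,
with eigenvalues $s_j$. Coordinates with $s_j=0$ play no role and are
discarded. Call $j$ \emph{high} if $s_j>\lambda_0/\delta^3$, and \emph{low}
otherwise. Let $w^\circ_j=\mu_j/s_j$ for high $j$, and $w^\circ_j=0$ for low
$j$. Set
\[
a=\norm{\bw^\circ},\qquad u=\inner{\bw^\circ,\bx}/a,\qquad \xi=y-au,
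\]
with $u=0$ if $a=0$. Then $\E[\xi u]=0$, $\E[\xi^2]\leq Y^2$ and
$\sum_{j\text{ low}}x_j^2\leq1-u^2$. Given $(\bx,y)$, let $s=s_j$ with
probability $x_j^2/(1-u^2)$ for each low $j$, and let $s=\infty$ otherwise
(always, if $|u|=1$). Now $\E[(1-u^2)/s]$ is the number of low coordinates. So
if $a\leq B$, we have a profile, and its function $J$ is
$\lambda(B^2-a^2)+Q(\lambda)$, where
\[
Q(\lambda)=\frac1m\sum_{j\text{ low}}h_\lambda(s_j)\,\E[\xi^2x_j^2].
\]
The function $Q$ is non-increasing, and $Q(\max\Lambda)\leq\epsilon U$ by
\eqref{eq:hmax}. Rounding any $\lambda\leq\max\Lambda$ up to a point of
$\Lambda$ increases $\lambda B^2$ by at most $\epsilon U$. It follows that,
whether or not $a\leq B$, some $\lambda\in\Lambda$ satisfies
\begin{equation}\label{eq:choice}
\lambda(B^2-a^2)_++Q(\lambda)\leq V^*+\epsilon U.
\end{equation}

Fix this $\lambda$. Then $\lambda B^2$ and $Y^2/(n\lambda)$ are $\Ocal(U)$,
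and $1/n=\Ocal(\delta^{10}\lambda)$. Since $M\leq\sqrt{m}$, for large $M$
\lemref{lem:sgd} applies to every $r\in[\lambda,\lambda/\delta]$, and gives
$\E\norm{\rho_r}^2=\Ocal(\delta^3\lambda U)$. Define
\[
A(s)=\E_\alpha\left[\frac{1}{s+r}\right],\qquad T(s)=1-sA(s),\qquad
\bar{\bw}=A(\Sigma)\mu,\qquad W=\sum_j\frac{\mu_j^2}{(s_j+\lambda)^2}.
\]
With $\Delta=\hat{\bv}_\lambda-\bar{\bw}=\E_\alpha[(\Sigma+rI)^{-1}(\bar{\bg}_r+\rho_r)]$,
we have
\begin{equation}\label{eq:split}
R(\hat{\bv}_\lambda)=R(\bar{\bw})-2\inner{T(\Sigma)\mu,\Delta}+\norm{\Delta}_\Sigma^2.
\end{equation}
We bound the three terms in turn. The quantity $W$ can be much larger than
$B^2$, so we keep a negative multiple of it in the first bound.

\emph{The first term.} Let $\lambda'=(1+\delta)\lambda$ and
$t_j=t_\lambda(s_j)$. We have
\[
R(\bw^*)\geq\min_{\bw\in\reals^d}\left(R(\bw)+\lambda'\norm{\bw}^2\right)-\lambda'B^2
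=\E[y^2]-\sum_j\frac{\mu_j^2}{s_j+\lambda'}-\lambda'B^2,
\]
while $R(\bar{\bw})=\E[y^2]-\sum_j\mu_j^2(1-T(s_j)^2)/s_j$. Since
$(1-t_j^2)/s_j=1/(s_j+\lambda)$,
\[
R(\bar{\bw})-R(\bw^*)\leq\lambda'B^2
-\sum_j\mu_j^2\left(\frac{1}{s_j+\lambda}-\frac{1}{s_j+\lambda'}\right)
-\sum_j\frac{\mu_j^2}{s_j^2}\,s_j\left(t_j^2-T(s_j)^2\right).
\]
The first sum is at least $\delta\lambda W/2$. By \eqref{eq:arcsine} and the
truncation of $r$, we have
$0\leq T(s)\leq\min\{t_\lambda(s),\lambda/(\delta s)\}$. So every term of the
second sum is non-negative, and for high $j$,
\[
s_j\left(t_j^2-T(s_j)^2\right)\geq\lambda-\frac{\lambda^2}{s_j}-\frac{\lambda^2}{\delta^2s_j}
\geq(1-\Ocal(\delta))\lambda.
\]
Thus the second sum is at least $(1-\Ocal(\delta))\lambda\min\{a,B\}^2$, and
\begin{equation}\label{eq:t1}
R(\bar{\bw})-R(\bw^*)\leq\lambda(B^2-a^2)_++\Ocal(\delta U)-\frac{\delta\lambda W}{2}.
\end{equation}

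\emph{The second term.} Each $\bar{\bg}_r$ has mean zero, and
$\norm{(\Sigma+rI)^{-1}T(\Sigma)\mu}\leq\sqrt{W}$. Therefore
\begin{equation}\label{eq:t2}
2\left|\E\inner{T(\Sigma)\mu,\Delta}\right|
\leq2\sqrt{W}\cdot\Ocal\left(\sqrt{\delta^3\lambda U}\right)
\leq\frac{\delta\lambda W}{4}+\Ocal(\delta^2U).
\end{equation}

\emph{The third term.} Let $\bar{\bg}$ be the average of
$(y_i-\inner{\bw^\circ,\bx_i})\bx_i$ over $i\leq n$, minus its expectation.
Then
\[
\E\norm{\bar{\bg}_r-\bar{\bg}}^2\leq\frac{\norm{\bw_r-\bw^\circ}_\Sigma^2}{n}
=\frac1n\sum_{j\text{ low}}\frac{s_j\mu_j^2}{(s_j+r)^2}
+\frac1n\sum_{j\text{ high}}\frac{r^2\mu_j^2}{s_j(s_j+r)^2}
=\Ocal\left(\frac{\lambda W}{\delta^3n}\right)=\Ocal(\delta^7\lambda^2W).
\]
Write $\Delta=A(\Sigma)\bar{\bg}+\bz$, where
$\bz=\E_\alpha[(\Sigma+rI)^{-1}(\bar{\bg}_r-\bar{\bg}+\rho_r)]$. For
$r\geq\lambda$ and any $\bv$, we have
$\norm{(\Sigma+rI)^{-1}\bv}_{\Sigma+\lambda I}^2\leq\norm{\bv}^2/\lambda$. So
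by Jensen's inequality,
\begin{equation}\label{eq:crude}
\E\norm{\bz}_{\Sigma+\lambda I}^2=\Ocal(\delta^7\lambda W+\delta^3U),\qquad
\E\norm{A(\Sigma)\bar{\bg}}_{\Sigma+\lambda I}^2=\Ocal(U).
\end{equation}
By \eqref{eq:arcsine}, $A(s)\leq(1-t_\lambda(s))/s+1/(s+\lambda/\delta)$.
Hence $\sqrt{s}A(s)\leq\sqrt{h_\lambda(s)}+\frac12\sqrt{\delta/\lambda}$, and
$sA(s)^2\leq h_\lambda(s)+2\sqrt{\delta}/\lambda$. For high $j$, we also have
$h_\lambda(s_j)\leq1/s_j=\Ocal(\delta^3/\lambda)$. Since
$\sum_j\E[\xi^2x_j^2]\leq Y^2$,
\[
\E\norm{A(\Sigma)\bar{\bg}}_\Sigma^2\leq\frac1n\sum_js_jA(s_j)^2\,\E[\xi^2x_j^2]
\leq\frac mnQ(\lambda)+\Ocal(\sqrt{\delta}\,U).
\]
Using
$\norm{\Delta}_\Sigma^2\leq(1+\delta)\norm{A(\Sigma)\bar{\bg}}_\Sigma^2+(1+1/\delta)\norm{\bz}_\Sigma^2$
and \eqref{eq:crude}, we get
\begin{equation}\label{eq:t3}
\E\norm{\Delta}_\Sigma^2\leq\frac mnQ(\lambda)+\Ocal\left(\sqrt{\delta}\,U+\delta^6\lambda W\right).
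\end{equation}

Finally, $\norm{\bar{\bw}}^2\leq W$ and \eqref{eq:crude} imply that
$\lambda\E\norm{\hat{\bv}_\lambda}^2=\Ocal(\lambda W+U)$. Also $Y^2/m\leq U/M$.
So the last term of \eqref{eq:second} is $\Ocal(\delta^{10}(\lambda W+U))$.
Substitute \eqref{eq:t1}, \eqref{eq:t2} and \eqref{eq:t3} into
\eqref{eq:split} and \eqref{eq:second}. For large $M$, the total coefficient
of $W$ is negative, and \eqref{eq:choice} gives
\[
\E[R(\hat{\bw})-R(\bw^*)]\leq\frac mn(V^*+\epsilon U)+\Ocal(\sqrt{\delta}\,U).
\]
This holds for all distributions. As $V^*\leq U$, $m/n\to1/(1-\epsilon)$ and
$\epsilon$ was arbitrary, the theorem follows.
\end{proof}

It remains to apply \thmref{thm:lower} to a nearly optimal profile, and to
compare the result with the upper bounds.

\begin{proof}[Proof of \thmref{thm:main}]
By \lemref{lem:value}, both statements follow if $V\sim V^*$ along every
sequence with $B\geq Y$ and $d,M\to\infty$. Passing to a subsequence, we may
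assume that $d/M$ either tends to $0$ or is bounded away from $0$.

\emph{Case 1: $d/M\to0$.} Here $V^*\sim d(B+Y)^2/m$, and \thmref{thm:erm} with
$\gamma=d^{-1/2}$ gives $V\leq(1+o(1))V^*$.

For the lower bound, fix $\epsilon\in(0,1/2]$, and take the pair in
\eqref{eq:pair} with $a=(1-\epsilon)B$ and $f=(1-\epsilon)a$. Let
\[
\lambda=\frac{d(Y+f)^2}{m(B^2-a^2)},\qquad
q=\frac{\lambda(1-\epsilon^2)}{\epsilon^2\left(1-(1-\epsilon)^2\right)}.
\]
Then $dq=\Ocal(d^2/m)=o(Y^2/B^2)$, while the first atom has probability
$p\geq Y^2/(9B^2)$. So eventually we can cut $d-1$ cells of weight $q$ from
this atom. They have $t_j=\epsilon$ and satisfy \eqref{eq:budget}. Also
$m\lambda\geq d/16\to\infty$. By \thmref{thm:lower},
\[
V\geq(1-o(1))(1-\epsilon)(1-\epsilon^3)\,\frac{d\left(Y+(1-\epsilon)^2B\right)^2}{m},
\]
and we let $\epsilon\to0$.

\emph{Case 2: $d/M\geq\tau>0$.} By \lemref{lem:value}, $V^*/U$ is bounded away
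from $0$. So \thmref{thm:upper} gives $V\leq(1+o(1))V^*$, and it suffices to
prove that $V\geq V^*-o(U)$.

Choose a profile with $\inf_\lambda J(\lambda)\geq V^*-o(U)>0$. Then $a<B$,
and with positive probability both $\omega>0$ and $s<\infty$. Thus
$J(\lambda)\to\infty$ as $\lambda\to\infty$. By \eqref{eq:h} and Fatou's
lemma, $J'(\lambda)\to-\infty$ as $\lambda\to0$. So $J$ has a minimizer
$\lambda>0$. Writing $t=t_\lambda(s)$, the condition $J'(\lambda)=0$ reads
\begin{equation}\label{eq:foc}
\lambda(B^2-a^2)=\frac{\E[\omega t^3(1-t)]}{m\lambda}
=\frac1m\E\left[\frac{1-u^2}{s}\,\xi^2t(1-t)(1-t^2)\right].
\end{equation}
Substituting this into the definition of $J$,
\begin{equation}\label{eq:val}
J(\lambda)=\frac{1}{m\lambda}\E\left[\omega\,\frac{t^2(1-t^3)}{1+t}\right]
=\frac1m\E\left[\frac{1-u^2}{s}\,\xi^2(1-t)(1-t^3)\right].
\end{equation}

We next check that $\lambda$ is not too small. H\"older's inequality and
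\eqref{eq:foc} give $\E[\omega t^2(1-t)]\leq Y^{2/3}(m\lambda^2B^2)^{2/3}$.
Therefore
\[
J(\lambda)\leq\lambda B^2+\frac{\E[\omega t^2(1-t)]}{m\lambda}
\leq\left(\frac{\lambda}{\lambda_0}+\left(\frac{\lambda}{\lambda_0}\right)^{1/3}\right)U.
\]
So eventually $\lambda\geq c_\tau\lambda_0$, where $c_\tau>0$ depends only on
$\tau$. In particular, $m\lambda\to\infty$.

Fix $\epsilon\in(0,1)$, and reset $s$ to $\infty$ wherever $t<\epsilon$. This
does not increase $\E[(1-u^2)/s]$ or the right-hand side of \eqref{eq:foc}. It
decreases the right-hand side of \eqref{eq:val} by at most
$\epsilon^2Y^2/(m\lambda)\leq\epsilon^2U/c_\tau$. These three quantities and
$\E[\xi u]$ form the mean of a random vector in $\reals^4$. By
Carath\'eodory's theorem, we can replace the triple by one supported on at
most five of its values, without changing that mean.

From each atom with $s<\infty$ and $|u|<1$, of probability $p$ say, cut
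$\lfloor p(1-u^2)/s\rfloor$ cells of weight $s/(1-u^2)$. There are at most $d$
cells in total, and we discard one if there are exactly $d$. Every cell has
$t_j\geq\epsilon$, and \eqref{eq:foc} implies \eqref{eq:budget}. A cell
contributes at most $(B+Y)^2/m\leq4U/M$ to $G$, so by \eqref{eq:val},
\[
J(\lambda)-\frac{\epsilon^2U}{c_\tau}-\frac{24U}{M}\leq G\leq J(\lambda)\leq U.
\]
In particular, $(B+Y)\sqrt{G/m}\leq2U/\sqrt{M}=o(U)$. \thmref{thm:lower} now
gives $V\geq V^*-\epsilon^2U/c_\tau-o(U)$, and we let $\epsilon\to0$.
\end{proof}

\end{document}
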